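# Depth-3 Arithmetic Circuits Are Hard to Interpolate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of finding a short description of a polynomial that is given as a black box and is promised to have a small arithmetic circuit. For depth 2 the problem can be solved in polynomial time, and Shpilka asked for the largest depth at which this remains true. We show that, under cryptographic assumptions, the answer is 2. Specifically, we prove the following for depth-3 circuits of size $s$.

1. **Finite fields:** If the Ring-LPN problem with sparse noise is hard, then depth-3 circuits compute pseudorandom polynomials and cannot be interpolated in polynomial time. This holds both in large characteristic and in fixed characteristic. For polylogarithmic noise weight, the time lower bounds are $s^{\Omega(\log s/\log\log s)}$ and $s^{\Omega((\log s)^{1/3})}$, respectively.
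2. **The rationals:** If Ring-LPN over $\mathbb F_3$ with polylogarithmic noise weight is hard, or if $\mathsf{ACC}^0$ contains subexponentially secure pseudorandom functions, then interpolation over $\mathbb Q$ requires time $s^{\log s/(\log\log s)^{O(1)}}$.

The bounds apply to algorithms that query adaptively, use extension fields, and output any representation that can be evaluated efficiently. Earlier hardness results for interpolating depth-3 circuits either restrict the output or do not allow the algorithm to choose its queries.

## 1 Introduction

Suppose that a polynomial $f$ is a short sum of products of linear functions, and that we may ask for its value at any point. Can we efficiently find a short description of $f$?

Shpilka [Shp09] gave the first algorithm for a sum of two products. In the same paper he recorded the belief that efficient interpolation becomes impossible at some constant depth, and asked what the maximal feasible depth is. He attributed the scarcity of hardness results to the lack of an algebraic counterpart of pseudorandom functions.

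We show that interpolation is hard already at depth 3. The reason is that depth-3 circuits compute polynomials whose entire list of coefficients looks random, although the list is superpolynomially longer than the circuit. We begin by explaining why the known methods do not give this.

### 1.1 Hardness of learning

In the Boolean world, a class that contains pseudorandom functions cannot be learned with membership queries. For example, constant-depth threshold circuits are hard to learn under number-theoretic assumptions [Kha93, NR04].

It is easy to write an arithmetic circuit that agrees with a pseudorandom function on Boolean inputs. An interpolation algorithm, however, can query outside the Boolean cube, restrict to lines and take derivatives. The security of the function says nothing about the answers to such queries.

The known results for arithmetic circuits are of other kinds (see [GKS20, Section 1.4]). It is NP-hard to find an *optimal* set-multilinear depth-3 circuit [Hås90], yet such circuits can be learned efficiently if another representation is allowed [BBB+00]. Depth-3 circuits are hard to learn from *random examples* under lattice assumptions [KlS09], but that result does not cover chosen queries. Efficient learning implies circuit lower bounds [FK09], which suggests that algorithms are hard to design but does not rule them out.

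A candidate pseudorandom polynomial was proposed in [AD08], and the related notion of succinct hitting sets was developed in [FSV18, GKSS17]. These works do not give a reduction from a cryptographic assumption.

### 1.2 Algorithms for small depth

Depth-2 circuits can be interpolated in polynomial time [BOT88, KS01]. For depth 3, the algorithm of [Shp09] was extended to any constant number of multiplication gates over small fields in [KaS09]. Over large fields, two gates were handled in [Sin16, Sin22], three in [SS25], and any constant number, in quasi-polynomial time, in [SSV25].

There are also algorithms for multilinear circuits with few gates [BSV21, PSV24], for non-degenerate circuits [KyS19, GKS20] and for sums of high powers [KST26]. We know of no earlier result that excludes a polynomial-time algorithm, with unrestricted output, for all depth-3 circuits.

### 1.3 Definitions and statement of the results

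A depth-3 circuit, or $\Sigma\Pi\Sigma$ circuit, over a field $\mathbb F$ is an expression

$$f(\bar x)=\sum_{i=1}^{k}\prod_{j=1}^{d_i}L_{i,j}(\bar x),$$

where the $L_{i,j}$ have degree at most one. It has *size* $s$ if the number of variables, $k$, each $d_i$ and the bit length of each constant are all at most $s$.

An *interpolation algorithm* is a randomized algorithm that receives $s$, the number of variables, a description of $\mathbb F$ and a black box for $f$. It may query points over $\mathbb F$ or over finite extensions that it describes. With probability at least $2/3$ it must output a *representation* of $f$.

We allow any scheme of representation in which a string describes one function, and the value of that function at a given point can be verified by polynomial-size Boolean circuits. Arithmetic circuits of any depth qualify (over $\mathbb Q$, one verifies modulo primes).

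We next define the Ring-LPN problem. Let $G$ be a finite abelian group whose exponent divides $q-1$, and consider the group algebra $\mathbb F_q[G]$. A *noise element* is a sum of $t$ independent terms $\gamma g$, with $\gamma\in\mathbb F_q^*$ and $g\in G$ uniform. The problem is to distinguish

$$\big(a_1,\dots,a_c,\ e_0+a_1e_1+\dots+a_ce_c\big)\tag{1}$$

from a uniform element of $\mathbb F_q[G]^{c+1}$, where the $a_i$ are uniform and the $e_i$ are noise elements, all independent. We call $\tau=(c+1)t$ the *weight*.

Consider a sequence of parameters $(q,G,c,t)$ with $|G|\to\infty$ and $\log q=(\log|G|)^{O(1)}$. We call it *hard* if, for every constant $C$ and all sufficiently late members of the sequence, circuits of size $|G|^C$ have advantage at most $|G|^{-C}$.

Ring-LPN was introduced in [HKL+12]. The version above is due to [BCG+20] for cyclic groups, and to [BCCD23] in general, where it is called quasi-abelian syndrome decoding. (The split ring $\mathbb F_q[X]/(X^{|G|}+1)$ of [BCG+20] becomes a cyclic group algebra after rescaling $X$.) Some concrete parameters over small fields were broken in [BDHV25]. We know of no polynomial-time attack when $t$ is a sufficiently large power of $\log|G|$.

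**Theorem 1.** *Assume that there is a hard Ring-LPN sequence of weight $\tau=|G|^{o(1)}$ in which either*

*(a) every $q$ is a prime larger than $|G|$, or*

*(b) every $q$ is a power of one fixed prime $p$.*

*Then for every sufficiently late member there are a finite field $\mathbb F$, integers $n,D,s$ with $N=n^D=s^{\omega(1)}$, and a random polynomial $f\in\mathbb F[x_1,\dots,x_D]$ of individual degree less than $n$, with the following properties.*

- *$f$ always has a $\Sigma\Pi\Sigma$ circuit of size $s$.*
- *Circuits of size $N^{O(1)}$ distinguish the $N$ coefficients of $f$ from uniform with advantage only $N^{-\omega(1)}$.*
- *Every interpolation algorithm for size-$s$ $\Sigma\Pi\Sigma$ circuits over these fields takes time more than $N/2$.*

*In case (a), $\mathbb F=\mathbb F_q$. In case (b), $\mathbb F$ is an extension of $\mathbb F_q$, and $|\mathbb F|\le s$ if $q$ is fixed. If $\tau=(\log|G|)^{O(1)}$, then $N=s^{\Omega(\log s/\log\log s)}$ in case (a) and $N=s^{\Omega((\log s)^{1/3})}$ in case (b).*

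Case (a) includes every cyclic group over a prime field. Case (b) includes $\mathbb F_4[\mathbb Z_3^m]$ and $\mathbb F_3[\mathbb Z_2^m]$. For these two rings the theorem excludes even algorithms that, like those of [Shp09], may spend time polynomial in $|\mathbb F|$.

For the second result, a *subexponentially secure pseudorandom function in $\mathsf{ACC}^0$* is a keyed family of functions $\{0,1\}^\lambda\to\{0,1\}$ with two properties. Each function has a polynomial-size circuit of fixed depth over AND, OR, NOT and counting gates of a fixed modulus. For some constant $0<\delta\le1$ and all large $\lambda$, oracle circuits of size $2^{\lambda^\delta}$ distinguish the family from a random function with advantage at most $2^{-\lambda^\delta}$. Candidates appear in [BIP+18].

**Theorem 2.** *Assume that either*

*(i) there is a hard Ring-LPN sequence with $q=3$, constant $c$ and $t=(\log|G|)^{O(1)}$, or*

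*(ii) there is a subexponentially secure pseudorandom function in $\mathsf{ACC}^0$.*

*Then, for some constant $C$, no algorithm interpolates size-$s$ $\Sigma\Pi\Sigma$ circuits over $\mathbb Q$ in time $s^{\log s/(\log\log s)^C}$. The same holds over the prime fields $\mathbb F_p$ with $s<p\le2s$.*

### 1.4 Our techniques

Our polynomials have few variables and large degree. Such a polynomial is determined by its values on a grid, so it suffices to make those values look random. The proof has three steps.

1. **A pseudorandom function of a simple shape.** We iterate the map in (1), in the manner of the lattice construction of [BPR12], and pass to the Fourier domain. A noise element becomes a short sum of characters. The resulting function on the grid is a short sum of products of functions of two coordinates.

2. **From a function to a polynomial.** If we interpolate each factor separately, the product has too high a degree, and it may reveal information outside the grid. We therefore cut the grid into boxes of geometrically decreasing sides and use an independent function on each box. The polynomial for a box vanishes on all earlier boxes. Whatever it reveals on later boxes is masked by their functions. The triangular structure is that of Newton interpolation, and masking with multiples of a vanishing polynomial is familiar from zero-knowledge proofs.

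3. **Reduction to depth 3.** The logarithm of a product of bivariate polynomials is a sum of bivariate power series. We realize this sum as the first-order term of a single product of linear functions, and then exponentiate. This step builds on the interpolation and duality arguments of [SW01, Sax08, GKKS16], and on the use of first-order terms in [Kum20].

In small characteristic the third step fails for two reasons. There is no logarithm, and powers of linear forms span only those monomials whose exponents add without carries. We replace the logarithm by a direct expansion, after reducing the number of factors. We avoid carries by choosing a grid on which any few Frobenius powers $x^{p^i}$ can be expressed through the others.

### 1.5 Consequences and limitations

In case (a) of Theorem 1, with polylogarithmic weight, padding shows that $\nu$-variate circuits with $2^{(\log\nu)^{0.51}}$ multiplication gates cannot be interpolated in time $\mathrm{poly}(\nu)$ (see Section 4.3). We do not settle the range between a constant number of gates and this bound.

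Theorem 1 is also a natural proofs barrier [RR97] for depth 3 in the regime of few variables. It does not conflict with the lower bounds of [LST21], which concern many variables and low degree.

Our circuits are neither homogeneous nor multilinear, and in case (b) their constants lie in an extension of $\mathbb F_q$. We do not know how to replace Ring-LPN by unstructured LPN.

### 1.6 Organization

Section 2 fixes notation and constructs the pseudorandom function. Section 3 develops the tools for the second and third steps. Theorem 1 is proved in Section 4 and Theorem 2 in Section 5.

## 2 Preliminaries

Throughout, $b$ is a fixed prime, $n=b^w$, $I=\{0,\dots,n-1\}$, $D\ge2$ and $N=n^D$. For $z=(z_1,\dots,z_D)\in I^D$, we write $z_{l,j}$ for the base-$b$ digit of $z_l$ in position $j$, where $0\le j<w$.

An *interval* is a set $\{a,\dots,a+b^v-1\}\subseteq I$ with $b^v\mid a$. On such a set the lowest $v$ digits are free and the others are fixed. A *box* is a product of $D$ intervals.

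We identify $I$ with a subset of $\mathbb F$. Except in Section 4.2, we take $b=2$ and regard the elements of $I$ as integers in $\mathbb F$. The *table* of a function is its list of values on the grid $I^D$. A polynomial of individual degree less than $n$ is determined by its table, through an efficiently computable linear bijection.

### 2.1 Indistinguishability

For two sequences of random strings of length $N^{O(1)}$, we write $X\approx Y$ if circuits of size $N^{O(1)}$ distinguish them with advantage only $N^{-\omega(1)}$.

Each hybrid argument below has $N^{O(1)}$ steps. Each computational step reduces to the underlying assumption with overhead bounded by one fixed polynomial in $N$. Such arguments preserve $\approx$. Since distinguishers are circuits, we may fix any randomness that is independent of the challenge.

Call a random table *scattered* if its entries are independent and no entry takes any value with probability more than $1/2$.

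**Lemma 3.** *Let $f$ be a random polynomial of individual degree less than $n$ that always has a $\Sigma\Pi\Sigma$ circuit of size $s$. Suppose that its table is indistinguishable from a scattered table. Then every interpolation algorithm takes more than $N/2$ steps on some circuit of size $s$, for all large $N$ in the sequence.*

*Proof.* Suppose that an algorithm takes at most $N/2$ steps. Given a table, run the algorithm for $N/2$ steps, answering its queries according to the interpolating polynomial of individual degree less than $n$. Each answer, also over an extension field, takes time $N^{O(1)}$. Accept if the output agrees with all $N$ entries of the table.

The table of $f$ is accepted with probability at least $2/3$. On the other hand, there are fewer than $2^{N/2+1}$ possible outputs, and each agrees with a scattered table with probability at most $2^{-N}$. So a scattered table is accepted with probability $o(1)$, a contradiction. $\square$

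### 2.2 A pseudorandom function from Ring-LPN

**Lemma 4.** *Consider a hard Ring-LPN sequence with $\tau\le|G|$ and $N^2\le|G|\le N^{O(1)}$. Let $\mathbb F$ be an extension of $\mathbb F_q$ of degree at most $N$. There is a random function $\varphi:I^D\to\mathbb F$ whose table is indistinguishable from uniform, and which is always a sum of at most $[\mathbb F:\mathbb F_q]\,\tau^D$ terms of the form*

$$h(z_1)\prod_{1\le l'<l\le D}\ \prod_{j<w}h_{l,l',j}(z_l,z_{l',j}).\tag{2}$$

*Proof.* There are $|G|$ characters $\chi:G\to\mathbb F_q^*$. Each extends to a ring homomorphism on $\mathbb F_q[G]$, and $a\mapsto(\chi(a))_\chi$ is an isomorphism onto $\mathbb F_q^{|G|}$.

We first choose $Dw$ sets of $b$ characters each, such that the $N$ products of one character from every set are distinct. This can be done greedily. If $P$ is the set of products obtained so far, each character of the next set must avoid $\chi PP^{-1}$ for every $\chi$ already in that set. This excludes fewer than $b|P|^2\le N^2$ characters.

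Index the sets by pairs $(l,j)$, and their elements by digits $u$, as $\chi_{l,j,u}$. For $z\in I^l$ put

$$\chi_z=\prod_{l'\le l}\prod_{j<w}\chi_{l',j,z_{l',j}}.$$

For each $l$, these characters are distinct.

We now define random functions $\Phi_l:I^l\to\mathbb F_q^c$. Let $\Phi_1$ be uniform. For $z\in I^l$, $y\in I$ and $1\le i\le c$, let

$$\Phi_{l+1}(z,y)_i=\chi_z(e_{l,y,i,0})+\sum_{i'=1}^c\Phi_l(z)_{i'}\,\chi_z(e_{l,y,i,i'}),\tag{3}$$

where the $e_{l,y,i,i'}$ are independent noise elements. When $\mathbb F=\mathbb F_q$, we let $\varphi$ be the first coordinate of $\Phi_D$.

Suppose that $\Phi_l$ is replaced by a uniform function. It is then distributed as $z\mapsto(\chi_z(a_1),\dots,\chi_z(a_c))$ for uniform $a_1,\dots,a_c$. The right side of (3) becomes

$$\chi_z\Big(e_{l,y,i,0}+\sum_{i'}a_{i'}e_{l,y,i,i'}\Big).$$

As the $a_{i'}$ are part of the instance (1), the $cn$ ring elements in parentheses can be replaced by uniform ones, one at a time. This makes $\Phi_{l+1}$ uniform. Doing so for $l=1,\dots,D-1$ shows that the table of $\Phi_D$ is indistinguishable from uniform.

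For the shape of $\varphi$, write a noise element indexed by $y$ as $e_y=\sum_{u=1}^t\gamma_{u,y}g_{u,y}$. Then

$$\chi_z(e_y)=\sum_{u=1}^t\gamma_{u,y}\prod_{l'\le l}\prod_{j<w}\chi_{l',j,z_{l',j}}(g_{u,y}).\tag{4}$$

Each factor depends only on $y=z_{l+1}$ and on one digit of an earlier coordinate. Thus (3) preserves the form (2), and it multiplies the bound on the number of terms by at most $(c+1)t=\tau$.

For a larger field $\mathbb F$, use independent copies of $\varphi$ as the coordinates in a basis of $\mathbb F$ over $\mathbb F_q$. $\square$

## 3 Two general tools

### 3.1 From functions to polynomials

Fix an integer $\Delta\ge1$. We say that a polynomial *fits* the box $B_1\times\dots\times B_D$ if its degree in each $x_l$ is at most $\Delta(|B_l|-1)$. The next construction combines polynomials that fit a few boxes into one polynomial of individual degree less than $n$.

---

**Construction 1: Combining the boxes**

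1. Partition $I$ into consecutive sets $I_1,\dots,I_\kappa$ as follows. If the earlier sets cover $a_i<n$ points, let $|I_i|$ be the largest power of $b$ satisfying
$$(\Delta+1)(|I_i|-1)<n-a_i.\tag{5}$$
2. Let $V_i$ be the univariate polynomial of degree less than $a_i+|I_i|$ that equals $0$ on $I_1\cup\dots\cup I_{i-1}$ and $1$ on $I_i$.
3. List the $K=\kappa^D$ boxes $I_{i_1}\times\dots\times I_{i_D}$ in lexicographic order as $\Omega_1,\dots,\Omega_K$. For $\Omega_\beta=I_{i_1}\times\dots\times I_{i_D}$, let $W_\beta=\prod_lV_{i_l}(x_l)$.
4. Given polynomials $\varphi_\beta$ that fit $\Omega_\beta$, output $f=\sum_\beta W_\beta\varphi_\beta$.

---

By (5), $|I_i|\le n-a_i$, so the partition is well defined. The sizes $|I_i|$ are non-increasing powers of $b$, so each $I_i$ is an interval.

**Lemma 5.** *Construction 1 has the following properties.*

1. *$\kappa\le b(\Delta+1)\ln n+1$.*
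2. *If $g$ fits $\Omega_\beta$, then $W_\beta g$ has individual degree less than $n$.*
3. *Let the $\varphi_\beta$ be independent random polynomials, and let $\mu_\beta$ be distributions on $\mathbb F$, with all values of bit length $N^{O(1)}$. Assume that, uniformly in $\beta$:*
   - *the values of $\varphi_\beta$ on $\Omega_\beta$ are indistinguishable from independent samples of $\mu_\beta$;*
   - *for every possible value $y$ of $\sum_{\gamma<\beta}W_\gamma\varphi_\gamma$ at a point of $\Omega_\beta$, the statistical distance between $\mu_\beta+y$ and $\mu_\beta$ is $N^{-\omega(1)}$.*

   *Then the table of $f$ is indistinguishable from a table of independent entries, distributed as $\mu_\beta$ on $\Omega_\beta$.*

*Proof.* By maximality in (5), $|I_i|>(n-a_i)/(b(\Delta+1))$. Each interval therefore covers more than a $1/(b(\Delta+1))$ fraction of the remaining points, which gives the first item.

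For the second item, suppose that the $l$-th side of $\Omega_\beta$ is $I_i$. The degree of $W_\beta g$ in $x_l$ is at most $a_i+(\Delta+1)(|I_i|-1)$, which is less than $n$ by (5).

For the third item, note that $W_\beta=1$ on $\Omega_\beta$. Also, $W_\gamma=0$ on $\Omega_\beta$ when $\gamma>\beta$, because some side of $\Omega_\beta$ precedes the corresponding side of $\Omega_\gamma$. Hence

$$f=\varphi_\beta+\sum_{\gamma<\beta}W_\gamma\varphi_\gamma\qquad\text{on }\Omega_\beta.\tag{6}$$

Let $T_\beta$ be the table that agrees with $f$ on $\Omega_1,\dots,\Omega_\beta$ and has independent samples of $\mu_\gamma$ on each later box $\Omega_\gamma$. To compare $T_\beta$ with $T_{\beta-1}$, fix $\varphi_1,\dots,\varphi_{\beta-1}$ and the samples on the boxes after $\Omega_\beta$. The two tables now agree outside $\Omega_\beta$.

By (6), the restriction of $T_\beta$ to $\Omega_\beta$ is $\varphi_\beta$ plus a fixed vector. The first assumption lets us replace the values of $\varphi_\beta$ by independent samples. The second lets us remove the fixed vector. Thus $T_\beta\approx T_{\beta-1}$, and since $K\le N$, we get $T_K\approx T_0$. $\square$

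When $\mathbb F$ is finite and $\mu_\beta$ is uniform, the second assumption holds automatically.

### 3.2 Reduction to depth 3

For $e=(e_1,\dots,e_D)$, let $\operatorname{mult}(e)=(\sum_le_l)!/\prod_le_l!$. We call the monomial $\bar x^e$ *good* if $\operatorname{mult}(e)\ne0$ in $\mathbb F$. Every power of a single variable is good. So is every monomial of degree at most $d$, if the characteristic is zero or larger than $d$.

We write $[g]_{\le d}$ for the part of a power series $g$ of degree at most $d$, and $g\equiv g'$ if $[g]_{\le d}=[g']_{\le d}$.

**Lemma 6.** *Let $d,r\ge1$ and $\rho=(Dd+1)^r$. Let $g_1,\dots,g_M$ be polynomials in which every monomial is good and involves at most $r$ variables. Let $j_1,\dots,j_M\ge0$ have sum $J$, put $E=(J+d)\rho$, and assume that $|\mathbb F|>E$. Then $[\prod_ig_i^{j_i}]_{\le d}$ is a linear combination of at most*

$$(E+1)^3\prod_i(j_i+1)$$

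*products, each of at most $E$ linear functions.*

*Proof.* Fix a set $S\subseteq\mathbb F$ of size $d+1$ that contains $0$. Let $\mathcal A$ be the set of vectors in $S^D$ with at most $r$ nonzero coordinates, so $|\mathcal A|\le\rho$. For $\alpha\in\mathcal A$, put $\ell_\alpha=\sum_l\alpha_lx_l$. Then

$$\frac1{1-\ell_\alpha}=\sum_e\operatorname{mult}(e)\,\alpha^e\,\bar x^e.$$

Consider a good monomial $\bar x^e$ of degree at most $d$, supported on a set $X$ of at most $r$ coordinates. The matrix $(\alpha^{e'})$, with $\alpha\in S^X$ and $e'\in\{0,\dots,d\}^X$, is a tensor power of a Vandermonde matrix and is invertible. Hence some linear combination of the series $1/(1-\ell_\alpha)$, with $\alpha$ supported on $X$, is congruent to $\operatorname{mult}(e)\bar x^e$.

Since $\operatorname{mult}(e)\ne0$, we conclude that there are constants $\lambda_{i,\alpha}$ with

$$g_i\equiv\hat g_i:=\sum_{\alpha\in\mathcal A}\frac{\lambda_{i,\alpha}}{1-\ell_\alpha}.$$

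Define

$$Q=\prod_{\alpha\in\mathcal A}(1-\ell_\alpha),\qquad A_i(\varepsilon)=\prod_{\alpha\in\mathcal A}(1-\ell_\alpha+\varepsilon\lambda_{i,\alpha}).$$

We have $A_i(\varepsilon)-Q=\varepsilon Q\hat g_i+O(\varepsilon^2)$. Therefore $Q^J\prod_i\hat g_i^{j_i}$ is the coefficient of $\varepsilon^J$ in

$$\prod_i\big(A_i(\varepsilon)-Q\big)^{j_i}.\tag{7}$$

This coefficient is a linear combination of the values of (7) at $J\rho+1$ elements $\varepsilon\in\mathbb F$. By the binomial theorem, each value is a linear combination of $\prod_i(j_i+1)$ products of at most $J\rho$ linear functions.

Next we remove the factor $Q^J$. As $1-Q$ has no constant term, expanding $(1-(1-Q))^{-J}$ gives $Q^{-J}\equiv P(Q)$ for a univariate polynomial $P$ of degree at most $d$. Multiplying by $P(Q)$ yields a polynomial $g\equiv\prod_ig_i^{j_i}$. The number of products grows by a factor of at most $d+1$, and each product has at most $E$ factors.

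Finally, since $\deg g\le E$, the truncation $[g]_{\le d}$ is a linear combination of the polynomials $g(u\bar x)$ for $E+1$ values $u\in\mathbb F$. $\square$

For a product of $M$ different polynomials, the lemma pays a factor of $2^M$. In large characteristic this can be avoided.

**Corollary 7.** *Let $\mathbb F$ have characteristic zero or larger than $d$, and let $|\mathbb F|>2d(Dd+1)^r$. Suppose that $g=\prod_ig_i$ has degree at most $d$ and that each $g_i$ depends on at most $r$ variables. Then $g$ is a sum of $(Dd)^{O(r)}$ products of $(Dd)^{O(r)}$ linear functions. Over $\mathbb Q$, the bit length of the constants is polynomial in $(Dd)^r$ and in the total bit length of the $g_i$.*

*Proof.* We may assume that $g\ne0$. Then $g$ is nonzero at some point of $\{0,\dots,d\}^D$. After a shift and a rescaling, we may assume that $g_i(0)=1$ for every $i$. Put

$$h=\Big[\sum_i\sum_{j=1}^d\frac{(-1)^{j-1}}j(g_i-1)^j\Big]_{\le d}.$$

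The identities for $\exp$ and $\log$ hold up to degree $d$ whenever $d!$ is invertible. Hence $g=\sum_{j=0}^d[h^j]_{\le d}/j!$. Every monomial of $h$ is good and involves at most $r$ variables. So Lemma 6, with $M=1$, applies to each summand.

Over $\mathbb Q$, take all interpolation points to be consecutive integers. The constants then arise from a shift, from powers of exponent at most $d$, and from inverses of Vandermonde matrices of order $(Dd)^{O(r)}$. This gives the stated bit length. $\square$

## 4 Finite fields

In this section we prove Theorem 1. In both cases we take an independent copy of the function of Lemma 4 for each box of Construction 1. We extend each of its terms to a product of polynomials that fits the box, and then convert the products to depth 3. The cases differ in how the terms are extended and converted.

Let $b=2$ in case (a) and $b=p$ in case (b). Put

$$m=\Big\lfloor\tfrac12\log_b|G|\Big\rfloor,\qquad D_0=\Big\lfloor\sqrt{m/\log(\tau m)}\Big\rfloor.$$

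Since $\log\tau=o(m)$, we have $D_0\to\infty$. We will choose $D\le D_0$ tending to infinity, and set $w=\lfloor m/D\rfloor$ and $d=Dn$. Then

$$N^2\le|G|\le N^{O(1)},\qquad D\le w,\qquad D\log(\tau m)=O(w).\tag{8}$$

In particular, Lemma 4 applies. Also, $\log q=m^{O(1)}\le n$ for late members of the sequence.

### 4.1 Large characteristic

In case (a), take $\mathbb F=\mathbb F_q$, $D=D_0$ and $\Delta=D$.

Consider a term (2) and a box $B_1\times\dots\times B_D$. Merge the factors of the term into one function for each pair of coordinates. Interpolate the function for the pair $(l,l')$ on $B_l\times B_{l'}$, with degrees at most $|B_l|-1$ and $|B_{l'}|-1$. Each variable occurs in $D-1$ pairs, so the product of the interpolants fits the box.

Let $\varphi_\beta$ be the sum of these products for the copy of $\varphi$ assigned to $\Omega_\beta$, and let $f$ be the output of Construction 1. By Lemmas 4 and 5, $f$ has individual degree less than $n$, and its table is indistinguishable from uniform.

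We have $\kappa=O(Dw)=O(m)$. By (8), $f$ is a sum of at most $(\kappa\tau)^D=2^{O(w)}$ products of univariate and bivariate polynomials. Each product has degree at most $d$, by the second item of Lemma 5.

Since $q>n^{2D}$ and $D\to\infty$, Corollary 7 applies with $r=2$. It follows that $f$ has a $\Sigma\Pi\Sigma$ circuit of size $2^{O(w)}$.

### 4.2 Small characteristic

In case (b), the constants in $O(\cdot)$ may depend on $p$. Take

$$D=\min\{D_0,\lfloor m^{1/4}\rfloor\},\qquad k=D^2,\qquad k'=k(p-1).$$

Note that $D^3\le w$. Let $\mathbb F$ be the smallest extension of $\mathbb F_q$ of degree at least $C_0w$ over $\mathbb F_p$, where $C_0$ is a sufficiently large constant.

Write $\mathbb F=\mathbb F_p(\theta)$. The degree of $\theta$ is at least $w+k'$. We identify $\sum_ju_jp^j\in I$ with $\sum_ju_j\theta^j\in\mathbb F$.

Ordinary interpolation may produce monomials that are not good. The next lemma avoids them, at the cost of a factor $p^{k'}$ in the degree.

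**Lemma 8.** *Let $B,B'$ be intervals of sizes $p^v,p^{v'}$. Let $h:B\times B'\to\mathbb F$ depend on its second argument only through at most $k$ digits. Then $h$ agrees on $B\times B'$ with a polynomial in $x,y$ whose monomials are all good, of degree at most $2p^{k'}(|B|-1)$ in $x$ and at most $|B'|-1$ in $y$.*

*Proof.* A point of $B$ has the form $x=x_0+\sum_{j<v}u_j\theta^j$, with $u_j\in\mathbb F_p$. Call a function on $B$ *affine* if it is an $\mathbb F$-linear combination of $1,u_0,\dots,u_{v-1}$. Since $u_j^p=u_j$, every Frobenius power of $x$ is affine:

$$x^{p^i}=x_0^{p^i}+\sum_{j<v}u_j\big(\theta^{p^i}\big)^j.$$

The elements $\theta^{p^i}$, for $i<w+k'$, are distinct. Let $Z$ be any set of $v$ indices below $w+k'$. By the Vandermonde determinant, the functions $1$ and $x^{p^i}$, for $i\in Z$, span all the affine functions.

We claim that a polynomial of degree at most $e$ in the digits agrees on $B$ with a linear combination of monomials

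$$\prod_{i\in Z}\big(x^{p^i}\big)^{e_i},\qquad 0\le e_i<p,\qquad\sum_ie_i\le e.\tag{9}$$

Indeed, first write it as a polynomial of degree at most $e$ in the functions $x^{p^i}$, $i\in Z$. The $p$-th power of any of these functions is affine. It can therefore be replaced by a linear combination of these functions and $1$. Each replacement turns a monomial into monomials of lower degree in these functions, so the process ends in the form (9).

Now, a function of $k$ digits is a polynomial of degree at most $k'$ in them. Apply the claim to $B'$ with $Z=\{0,\dots,v'-1\}$, separately for each $x\in B$. This gives

$$h(x,y)=\sum_{a'}h_{a'}(x)\,y^{a'},$$

where every $a'$ is less than $p^{v'}$ and has at most $k'$ nonzero base-$p$ digits.

For each $a'$, choose a set $Z\subseteq\{0,\dots,v+k'-1\}$ of size $v$ that avoids the positions of those digits. Every function on $B$ is a polynomial in the digits. So the claim expresses $h_{a'}$ through powers $x^a$ whose nonzero digits lie in $Z$.

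The nonzero digits of $a$ and $a'$ occupy disjoint positions. By Lucas's theorem, $\binom{a+a'}{a}\equiv1\pmod p$, so $x^ay^{a'}$ is good. Finally, $a=0$ if $v=0$, and otherwise $a<p^{v+k'}\le2p^{k'}(p^v-1)$. $\square$

Consider a term (2). For each pair $l'<l$, merge its $w$ factors in groups of at most $k$. The term becomes a product of at most

$$M=D^2\lceil w/k\rceil\le2w$$

factors. Each depends on one coordinate and on at most $k$ digits of another.

On each box, replace every factor by the polynomial of Lemma 8. The product fits the box for $\Delta=2p^{k'}M$. Define $\varphi_\beta$ and $f$ as in Section 4.1. Again, $f$ has individual degree less than $n$, and its table is indistinguishable from uniform.

It remains to bound the size. By Lemma 5, $\log\kappa=O(D^2+\log m)$. So the number of products in $f$ is at most

$$[\mathbb F:\mathbb F_q](\kappa\tau)^D=2^{O(D^3+D\log(\tau m))}=2^{O(w)}.$$

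Each product has degree at most $d$. It has at most $M+D\le3w$ factors, counting the univariate factors of $W_\beta$, and all monomials of these factors are good.

Apply Lemma 6 with $r=2$ and all exponents equal to $1$. Here $E\le(3w+d)(Dd+1)^2=n^{O(1)}$, so $|\mathbb F|>E$ when $C_0$ is large enough. Each product becomes a linear combination of at most $2^{3w}(E+1)^3$ products of at most $E$ linear functions. Hence $f$ has a $\Sigma\Pi\Sigma$ circuit of size $2^{O(w)}$.

### 4.3 Completing the proof of Theorem 1

In both cases we may take $s=n^{C_1}$ for a constant $C_1$. In case (b) with fixed $q$, we have $|\mathbb F|\le qp^{C_0w}$, so we may also ensure that $|\mathbb F|\le s$. Then $N=s^{D/C_1}=s^{\omega(1)}$.

The coefficients of $f$ are obtained from its table by an efficient linear bijection, so they too are indistinguishable from uniform. A uniform table is scattered, and Lemma 3 gives the time bound.

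Suppose now that $\tau=m^{O(1)}$. In case (a), $D=\Theta(\sqrt{m/\log m})$ and $\log s=\Theta(\sqrt{m\log m})$, so $D=\Theta(\log s/\log\log s)$. In case (b), $D=\Theta(m^{1/4})$ and $\log s=\Theta(m^{3/4})$, so $D=\Theta((\log s)^{1/3})$. This proves the theorem. $\square$

For the padding statement of Section 1.5, suppose that an algorithm runs in time $\nu^C$. Add unused variables until there are $\nu=\lfloor(N/2)^{1/C}\rfloor$ of them. Then $s=2^{O(\sqrt{\log\nu\,\log\log\nu})}\le2^{(\log\nu)^{0.51}}$, and the proof of Lemma 3 gives a contradiction.

## 5 The rationals

In this section we prove Theorem 2. Two changes are needed. First, the terms in Lemma 4 are added in a finite field, whereas we now need a formula that is valid over $\mathbb Q$. Second, $\mathbb Q$ has no uniform distribution, so the masks must grow from each box to the next.

We take $b=2$ and $w=D$, so that $N=2^{D^2}$.

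### 5.1 Step 1: A function determined by an integer sum

Call a function $\varphi:I^D\to\{0,\dots,\sigma-1\}$ *$(r,U)$-symmetric* if

$$\varphi(z)=g\Big(\sum_{|X|=r}u_X(z_X)\Big).\tag{10}$$

Here $X$ ranges over sets of coordinates, and the $u_X$ take nonnegative integer values with $\sum_X\max u_X<U$. The function $g$ maps $\{0,\dots,U-1\}$ to $\{0,\dots,\sigma-1\}$.

We use the following theorem of Beigel and Tarui.

**Theorem 9** ([BT94])**.** *A function of $\lambda$ bits computed by polynomial-size $\mathsf{ACC}^0$ circuits is a symmetric function of $2^{(\log\lambda)^{O(1)}}$ conjunctions, each of $(\log\lambda)^{O(1)}$ literals.*

**Lemma 10.** *Under either assumption of Theorem 2, for infinitely many $D$ there is a random $(r,U)$-symmetric function whose table is indistinguishable from uniform, with*

$$\sigma\in\{2,3\},\qquad r=(\log D)^{O(1)},\qquad\log U\le D(\log D)^{O(1)}.$$

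*Proof.* Under assumption (ii), take $D=\lfloor\lambda^{\delta/4}\rfloor$ and fix all but $D^2$ of the input bits. Since $N\le2^{\lambda^{\delta/2}}$, the table of the restricted function is indistinguishable from uniform. Apply Theorem 9. Assign each conjunction to a set $X$ that contains the coordinates it reads, and let $u_X$ count the satisfied conjunctions assigned to $X$.

Under assumption (i), let $D$ be maximal with $2^{2D^2}\le|G|$, so that $t=D^{O(1)}$. Take the function of Lemma 4 over $\mathbb F_3$. By (3), its value is determined by $O(D)$ quantities: the coordinates of $\Phi_1(z_1)$, and values of the form (4).

Evaluate (4) over the integers, representing the elements of $\mathbb F_3^*$ by $\pm1$. The result lies in $[-t,t]$, so it is determined by its residue modulo $2^r$, where $r$ is minimal with $2^r>2t$.

For fixed $y$, each factor in (4) is $\pm1$ or $\pm(1-2z_{l',j})$. When the product is expanded, every monomial in $r$ or more bits has a coefficient divisible by $2^r$. Thus, modulo $2^r$, the expression (4) is a sum of functions that depend on $y$ and on at most $r-1$ further bits.

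It follows that each of the $O(D)$ quantities is determined by an integer sum $\sum_Xu_X(z_X)$ with $0\le u_X<2^r$. For the coordinates of $\Phi_1(z_1)$ this is immediate. Each such sum is less than $(2D)^r$. Using the sums as the digits of one integer in base $(2D)^r$ gives (10), with $\log U=O(Dr\log D)$. $\square$

### 5.2 Step 2: Masks of increasing length

Let $\Lambda=\prod_{1\le\xi<\xi'\le U}(\xi'-\xi)$. Solving a Vandermonde system gives

$$g(u)=\sum_{\xi=1}^U\lambda_\xi\,\xi^u\qquad(0\le u<U),$$

with $\Lambda\lambda_\xi\in\mathbb Z$. A function of the form (10) therefore equals

$$\sum_{\xi=1}^U\lambda_\xi\prod_X\xi^{u_X(z_X)}.$$

On a given box $B_1\times\dots\times B_D$, replace each factor $\xi^{u_X}$ by its interpolant, with degree less than $|B_l|$ in each $x_l$, $l\in X$. Call the result $\hat\varphi$. Each of its $U$ products fits the box for $\Delta=D^r$, and we use this $\Delta$ in Construction 1.

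The lowest-degree interpolant of integer values on consecutive integers takes integer values on all integers. Hence $W_\beta$ and $\Lambda\hat\varphi$ are integer-valued on the grid.

By Lagrange's formula and Cramer's rule, there is an integer $H=(nUD^r)^{O(1)}$ such that, for all boxes and all outcomes:

- $\Lambda\le2^H$;
- $|W_\beta\hat\varphi|\le2^H$ on the grid;
- the $\lambda_\xi$ and the coefficients of all the factors have bit length at most $H$.

Put $L=2H+n+1$. For the box $\Omega_\beta$, take $\beta L$ independent copies $\hat\varphi_{\beta,i}$ of $\hat\varphi$, and set

$$\varphi_\beta=\Lambda^{-\beta}\sum_{i=0}^{\beta L-1}\sigma^i\hat\varphi_{\beta,i}.$$

Let $f$ be the output of Construction 1. By Lemmas 5 and 10, the quantities $K$, $H$, $L$ and $U$ are all at most $2^{D(\log D)^{O(1)}}=N^{o(1)}$. In particular, the number of copies and all the bit lengths are at most $N$.

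**Lemma 11.** *The table of $f$ is indistinguishable from a scattered table.*

*Proof.* Let $\mu_\beta$ be uniform on $\Lambda^{-\beta}\{0,\dots,\sigma^{\beta L}-1\}$. By Lemma 10, the values of $\varphi_\beta$ on $\Omega_\beta$ are indistinguishable from independent samples of $\mu_\beta$.

Let $y$ be a value of $\sum_{\gamma<\beta}W_\gamma\varphi_\gamma$ on the grid. The summand indexed by $\gamma$ lies in $\Lambda^{-\gamma-1}\mathbb Z$, and its absolute value is at most $\Lambda^{-\gamma}\sigma^{\gamma L}2^H$. Thus $\Lambda^\beta y$ is an integer, and the statistical distance between $\mu_\beta+y$ and $\mu_\beta$ is at most

$$\frac{|\Lambda^\beta y|}{\sigma^{\beta L}}\le2^H\sum_{i\ge1}\big(\Lambda\sigma^{-L}\big)^i\le2^{2H+1-L}=2^{-n}.$$

Since $n=2^D$, this is $N^{-\omega(1)}$. Lemma 5 now applies. $\square$

### 5.3 Completing the proof of Theorem 2

The polynomial $f$ is a linear combination of at most $K^2LU$ products. Each product has degree at most $Dn$, and each of its factors depends on at most $r$ variables. By Corollary 7, $f$ has a $\Sigma\Pi\Sigma$ circuit over $\mathbb Q$ of size

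$$s=2^{\lceil D(\log D)^{C_2}\rceil}$$

for some constant $C_2$. With $C=2C_2+1$, we have $s^{\log s/(\log\log s)^C}\le N/2$ for large $D$. Lemmas 3 and 11 prove the claim over $\mathbb Q$.

For the prime fields, take $C_2$ large enough that $s$ exceeds $n$, $U$ and the field size required in Corollary 7. Let $s<p\le2s$ be a prime. The denominators in the above sum of products have only prime factors smaller than $s$, so we can reduce it modulo $p$. Corollary 7, applied over $\mathbb F_p$, gives a circuit of size $s$.

Reduction modulo $p$ preserves indistinguishability. The reduction of $\mu_\beta$ takes each value with probability at most $1/p+\sigma^{-L}\le1/2$, so the reduced ideal table is still scattered. Lemma 3 completes the proof. $\square$
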